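# Sharp Score Bounds and a Nearly Sharp Preconditioning Threshold for Misspecified Annealed Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Baldassari, Garnier, Sølna and de Hoop proved that preconditioned annealed Langevin dynamics (ALD) tolerates misspecified Gaussian-mixture scores uniformly in dimension, under conditions involving the pairwise differences between components. We ask what the preconditioner alone can guarantee. For finite diagonal mixtures with common covariance $\Sigma$ and preconditioner $\Gamma$, we show that the worst-case squared score error caused by small parameter errors of size $\delta$ is of exact order $\delta^2\|\Gamma\Sigma^{-1}\|_{\rm HS}$. The upper bound also covers unequal covariances, and depends on neither the means nor the number of components. We then consider continuous-time ALD with errors that may change with the noise level, assuming the known summability condition for the annealing bias. If $\Gamma\Sigma^{-1}$ is Hilbert–Schmidt, ALD is robust uniformly in dimension. If this condition fails by a logarithmic margin, we construct a target for which arbitrarily small errors in the weights drive the total-variation error to one as the dimension grows, for every time horizon. This includes the choice $\Gamma=\Sigma$. In the example, the number of components and the number of times the error changes both grow with the dimension.

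## 1 Introduction

Annealed Langevin dynamics runs a Langevin diffusion while Gaussian smoothing is slowly removed from the target. Baldassari et al. [1] analyzed it for truncations of an infinite-dimensional Gaussian mixture. With exact scores, their bound involves the spectra of the covariances, the smoothing and the preconditioner, but not the positions of the modes.

Their perturbation theory does involve these positions. Errors in the parameters change the responsibilities of the components, and [1] controls this change through pairwise differences of component scores. This leaves open whether separation between modes is a real obstacle, and how much spectral decay the preconditioner needs.

An example shows what can go wrong. Take component variances $\sigma_j=j^{-2}$, smoothing spectrum $\lambda_j=j^{-4}$ and preconditioner spectrum $\gamma_j=\sigma_j$. With exact scores and initialization, [1] gives Kullback–Leibler (KL) error at most $1/(14T)$ at horizon $T$, in every dimension. Now allow the weights to be wrong by one part in a million at each noise level. Every intermediate density is then correct to the same relative precision at every point. We construct a target for which the output nevertheless becomes singular to the target as $d\to\infty$, for every $T$. Such a target also exists for $\gamma_j=j^{-2.4}$. For $\gamma_j=j^{-2.6}$, sufficiently small errors are harmless for all mixtures with this covariance.

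The question we study is therefore: *Which preconditioners make ALD robust, whatever the arrangement of the modes?* The answer is governed by the Hilbert–Schmidt norm of $\Gamma\Sigma^{-1}$. It determines the worst-case score error up to universal constants (Section 3). Under the bias condition of [1], it also determines, up to logarithms, when the sampler withstands errors that vary with the noise level (Section 4). Section 5 gives the resulting exponents for power laws.

### Related Work

The closest result is the score-mismatch estimate of [1, Propositions 4.4 and B.1]. We keep its density-ratio moments and replace its pairwise factor by a Hilbert–Schmidt norm, which we prove optimal. The follow-up [2] treats discretization with exact scores. Finite-dimensional guarantees for ALD appear in [3–5]. The lower bounds of [6] concern slow mixing along geometric tempering paths, a different source of failure.

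Score errors between Gaussian location mixtures are also studied as empirical Bayes regret, which is compared with Hellinger distance in [7–9]. Dimension-free comparisons between $f$-divergences are proved in [10] for means in a bounded ball. Our hypothesis is on the parameters instead. It allows arbitrary means and unequal covariances, and the issue is the dependence on the whole spectrum of $\Gamma$.

Several ideas come from elsewhere. The last step of our upper bound resembles the Cauchy–Schwarz argument that limits the sharpness of transitions in disordered systems [11]. Abrupt transitions in the estimation error of good codes are well known [12]. Our examples use wiretap coding [13], random binning [14], leftover hashing [15] and secret sharing [16]. The recursion in Appendix B is modeled on the noise sensitivity of recursive majority [17]. The additional difficulty here is that the sensitive function must be the posterior of a Gaussian mixture.

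## 2 Problem Setting

We use the diagonal setting of [1]. In dimension $d$ the target is a finite mixture
$$\rho_\star^d=\sum_{i\in I}w_i\,\mathcal N(m_i,\Sigma_i),\qquad \Sigma_i=\operatorname{Diag}(\sigma_{ij})_{j\le d},$$
where $I$ may depend on $d$. The smoothing covariance is $C^d=\operatorname{Diag}(\lambda_j)_{j\le d}$ and the preconditioner is $\Gamma^d=\operatorname{Diag}(\gamma_j)_{j\le d}$. All eigenvalues are positive. At time $t\in[0,T]$ the noise level is $\kappa_t=1-t/T$, and $\rho_t^d=\rho_\star^d*\mathcal N(0,\kappa_tC^d)$. Given an approximate score $\widetilde s_t$, ALD is
$$dX_t=\Gamma^d\widetilde s_t(X_t)\,dt+\sqrt{2\Gamma^d}\,dW_t .$$
We write $\widetilde\rho_T^{\,\mathrm{ALD},d}$ for the law of $X_T$. Exact initialization means $X_0\sim\rho_0^d$.

Set $\langle u,v\rangle_\Gamma=\langle u,\Gamma^dv\rangle$ and
$$\mathcal I_\Gamma(\rho\|\widetilde\rho)=\int\|\nabla\log\rho-\nabla\log\widetilde\rho\|_\Gamma^2\,d\rho .$$
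The two spectral quantities in our results are
$$\mathcal K_d=\frac1{16}\sum_iw_i\sum_{j\le d}\frac{\lambda_j}{\gamma_j}\log\Big(1+\frac{\lambda_j}{\sigma_{ij}}\Big),\qquad 
\mathcal H_d=\Big(\sum_iw_i\sum_{j\le d}\frac{\gamma_j^2}{\sigma_{ij}^2}\Big)^{1/2}.$$
For a common covariance $\sigma_{ij}=\sigma_j$, we write
$$g_j=\gamma_j/\sigma_j,\qquad \ell_j=\lambda_j/\sigma_j,\qquad \mathcal K_\infty=\sup_d\mathcal K_d.$$
In that case $\mathcal H_d^2=\sum_{j\le d}g_j^2$.

**Definition 2.1.** A mixture with weights $\widetilde w_i$, means $m_i+\Delta m_i$ and variances $\sigma_{ij}+\Delta\sigma_{ij}$ is a *$\delta$-perturbation* of $\rho_\star^d$ if, for every $i$,
$$\Big|\frac{\widetilde w_i}{w_i}-1\Big|\le\delta,\qquad \sum_{j\le d}\Big(\frac{\Delta m_{ij}^2}{\sigma_{ij}}+\frac{\Delta\sigma_{ij}^2}{\sigma_{ij}^2}\Big)\le\delta^2 .$$
It is *weight-only* if the means and variances are unchanged.

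**Definition 2.2.** A score model is *$\delta$-accurate* if the range $[0,1]$ of noise levels splits into finitely many intervals, called *bands*, on each of which
$$\widetilde s_t=\nabla\log\big(\widetilde\rho*\mathcal N(0,\kappa_tC^d)\big)$$
for some $\delta$-perturbation $\widetilde\rho$ of $\rho_\star^d$ that depends on the band.

A single band gives the model of [1, Assumption 4.2]. Several bands describe scores fitted separately on different ranges of noise levels. All these drifts are locally Lipschitz with linear growth, so the equations are well posed and Girsanov's formula applies.

We use two results from [1].

**(F1)** If ALD with exact scores starts from $\rho_t^d$ at time $t$, its law $\mu$ at time $t'>t$ satisfies $\mathrm{KL}(\rho_{t'}^d\|\mu)\le\mathcal K_d/T$. This is [1, Theorem 3.1] with target $\rho_{t'}^d$, smoothing $(\kappa_t-\kappa_{t'})C^d$ and horizon $t'-t$.

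**(F2)** By [1, Proposition 4.1] and the bias estimate that follows it,
$$\mathrm{KL}(\rho_\star^d\|\widetilde\rho_T^{\,\mathrm{ALD},d})\le \mathrm{KL}(\rho_0^d\|\operatorname{Law}X_0)+\frac12\int_0^T\mathbb E_{\rho_t^d}\|\nabla\log\rho_t^d-\widetilde s_t\|_\Gamma^2\,dt+\frac{2\mathcal K_d}T .$$

The letters $c$ and $A$ denote positive universal constants that may change between occurrences.

## 3 Worst-Case Score Mismatch

We first determine how large a score error a parameter error can produce. The proof is in Appendix A.

**Theorem 3.1.** *There are universal constants $c_0,A_0>0$ such that the following holds for all $d$, all $\Gamma^d$ and all $0<\delta\le1/32$.*

*(i) Every $\delta$-perturbation $\widetilde\rho$ of every finite diagonal mixture $\rho_\star^d$ satisfies*
$$\mathcal I_\Gamma(\rho_\star^d\|\widetilde\rho)\le A_0\,\delta^2\,\mathcal H_d .$$

*(ii) For every positive diagonal $\Sigma^d$, there are a finite mixture $\rho_\star^d$ with common covariance $\Sigma^d$ and a weight-only $\delta$-perturbation $\widetilde\rho$ with*
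$$\mathcal I_\Gamma(\rho_\star^d\|\widetilde\rho)\ge c_0\,\delta^2\,\mathcal H_d .$$

The theorem compares with [1] as follows.

- For components with covariances $\tau_1\Sigma$ and $\tau_2\Sigma$, $\tau_1\ne\tau_2$, the pairwise condition of [1] requires $\sum_j\gamma_j/\sigma_j<\infty$ even for weight errors, together with a condition on the means. Part (i) needs only $\sum_j(\gamma_j/\sigma_j)^2<\infty$.
- For weight-only errors, the whole score error is the responsibility term of [1]. Part (ii) shows that no bound on this term that depends only on $\delta$ and the spectra can improve on (i) beyond a constant. For $\Gamma^d=\Sigma^d$, the worst case is of order $\delta^2\sqrt d$.
- For a particular mixture whose components are close together, the estimate of [1] can still be the smaller one.

## 4 Stability and Instability under Noise-Level-Dependent Errors

### 4.1 Stability

Smoothing preserves the property of being a $\delta$-perturbation and decreases $\mathcal H_d$. Inserting Theorem 3.1(i) into (F2) therefore gives the following.

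**Corollary 4.1.** *For every finite diagonal mixture and every $\delta$-accurate model with $\delta\le1/32$,*
$$\mathrm{KL}(\rho_\star^d\|\widetilde\rho_T^{\,\mathrm{ALD},d})\le \mathrm{KL}(\rho_0^d\|\operatorname{Law}X_0)+\frac{A_0}2T\delta^2\mathcal H_d+\frac{2\mathcal K_d}T .$$

With exact initialization and the best $T$, the bound is $2\delta\sqrt{A_0\mathcal H_d\mathcal K_d}$.

### 4.2 Instability

A large score error need not imply a large sampling error, because (F2) is only an upper bound. Our second main result, proved in Appendix B, concerns the output law itself.

**Theorem 4.2.** *There is a universal constant $p$ with the following property. Let $(\sigma_j)$ and $(\lambda_j)$ be summable, and suppose that*
$$\mathcal K_\infty<\infty,\qquad \sum_{j\ge1}\frac{g_j^2}{\log^p(e+1/g_j)}=\infty. \tag{1}$$
*Then there is a probability measure $\rho_\star^\infty$ on $\ell^2(\mathbb N)$ whose truncations $\rho_\star^d$ are finite mixtures with common covariance $\operatorname{Diag}(\sigma_j)_{j\le d}$, and for which the following holds. For every $\delta\in(0,1)$ there are weight-only $\delta$-accurate models, one for each $d$, such that with exact initialization*
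$$\lim_{d\to\infty}\mathrm{TV}\big(\rho_\star^d,\widetilde\rho_T^{\,\mathrm{ALD},d}\big)=1\qquad\text{for every }T>0 .$$

The second condition in (1) holds whenever $\sum_jg_j^q=\infty$ for some $q>2$. On the same target, exact scores give KL error at most $\mathcal K_\infty/T$.

The mechanism is that a mixture can have observables that relax much faster than any coordinate. We build a mixture in $\mathbb R^n$, with identity covariance and components split into two classes, whose class posterior changes substantially in time about $n^{-1/2}$. A brief error in the class weights is then enough to bias the law by order $\delta$. We place such mixtures on independent blocks with increasing speeds and perturb them one at a time, slowest first. Each block has too little time left to recover. The model is never wrong by more than $\delta$, but the final law contains the errors of all the blocks.

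The number of bands must grow with $d$ in any such example.

**Proposition 4.3.** *For any preconditioner, a $\delta$-accurate model with $N$ bands, $\delta\le1/32$, and exact initialization satisfies*
$$\mathrm{TV}(\rho_\star^d,\widetilde\rho_T^{\,\mathrm{ALD},d})\le N\big(40\delta+\sqrt{\mathcal K_d/T}\big).$$

In particular, for small errors in the one-band model of [1], stability in total variation needs no decay of the preconditioner.

## 5 Power-Law Spectra

Call a design $(\sigma_j,\lambda_j,\gamma_j)$, with $(\sigma_j)$ and $(\lambda_j)$ summable, *robust* if for every $\epsilon>0$ there are $T,\delta>0$ such that ALD with exact initialization has total-variation error at most $\epsilon$. This must hold for all $d$, all finite mixtures with common covariance $\operatorname{Diag}(\sigma_j)_{j\le d}$, and all $\delta$-accurate models.

**Corollary 5.1.**

*(i) Suppose $\mathcal K_\infty<\infty$ and $\gamma_j/\sigma_j\asymp j^{-\alpha}$. The design is robust if $\alpha>1/2$ and is not robust if $\alpha<1/2$.*

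*(ii) Suppose $\lambda_j/\sigma_j\asymp j^{-\beta}$. If $\beta>3/4$, some diagonal preconditioner gives a robust design with $\mathcal K_\infty<\infty$. If $\beta<3/4$, none does.*

*Proof.* Part (i) follows from Corollary 4.1, Pinsker's inequality and Theorem 4.2. If $\beta>3/4$, take $g_j=j^{-\alpha}$ with $1/2<\alpha<2\beta-1$.

Conversely, let a design be robust with $\mathcal K_\infty<\infty$. By Theorem 4.2, $\sum g_j^q<\infty$ for every $q>2$. In particular $(g_j)$ is bounded, so $\mathcal K_\infty<\infty$ implies that $(\ell_j)$ is bounded and $\sum\ell_j^2/g_j<\infty$. By Hölder's inequality,
$$\sum_j\ell_j^{2q/(q+1)}\le\Big(\sum_j\ell_j^2/g_j\Big)^{q/(q+1)}\Big(\sum_jg_j^q\Big)^{1/(q+1)}<\infty .$$
Letting $q\downarrow2$ gives $\beta\ge3/4$. ∎

For $\sigma_j=j^{-2}$ and $\lambda_j\asymp j^{-4}$, the experiments of [1] contrast $\gamma_j=j^{-3.5}$ with $\gamma_j=j^{-1}$. The worst-case boundary for these spectra is at $\gamma_j=j^{-2.5}$.

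## 6 Discussion and Future Work

A robust design with $\mathcal K_\infty<\infty$ has $\sum\ell_j^2<\infty$, so its initial law stays within bounded KL divergence of the target. In [2] this restriction arises from Euler–Maruyama and is removed by an exponential integrator. Our results show that it returns in continuous time once robustness to noise-level-dependent errors is required.

Two questions remain. The score bound is sharp for every spectrum, but the sampling threshold has a logarithmic gap, which contains $g_j=j^{-1/2}$. Also, our examples use adversarial errors and may have exponentially many components. Less decay may suffice for mixtures with few components.

## A Proofs of Section 3

### A.1 Proof of Theorem 3.1(i)

Write $\rho=\rho_\star^d$, and let $\varphi_i,\widetilde\varphi_i$ be the component densities. Define
$$R_i=\frac{\widetilde w_i\widetilde\varphi_i}{w_i\varphi_i},\qquad r=\frac{\widetilde\rho}\rho,\qquad u=\log r,\qquad D_i=\log R_i-u,$$
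$$S_i=\nabla\log\varphi_i,\qquad a_i=\nabla\log R_i,\qquad Q_i=\frac{\nabla\cdot(\Gamma^d\nabla\varphi_i)}{\varphi_i}.$$
Draw an index with law $w$, and then draw $X$ from that component. A symbol without its subscript is evaluated at this index and at $X$, and $\|\cdot\|_q$ is the corresponding $L^q$ norm. Then
$$r=\mathbb E[R\mid X],\qquad \nabla u=\mathbb E\big[(e^D-1)S+e^Da\mid X\big]. \tag{2}$$

**Step 1 (density ratios).** Fix $i$, and put $\alpha_j=\Delta\sigma_{ij}/\sigma_{ij}$ and $\zeta_j=\Delta m_{ij}/\sqrt{\sigma_{ij}}$. Let $q=\pm1/(4\delta)$, so that $|(1-q)\alpha_j|\le1/2$. A Gaussian integral, as in [1, Proposition B.5], gives
$$\log\int\widetilde\varphi_i^{\,q}\varphi_i^{1-q}=\sum_j\Big[\frac{1-q}2\log(1+\alpha_j)-\frac12\log\big(1+(1-q)\alpha_j\big)+\frac{q(q-1)\zeta_j^2}{2(1+(1-q)\alpha_j)}\Big].$$
Since $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$, this is at most $3q^2\delta^2=3/16$. Also $|q\log(\widetilde w_i/w_i)|\le1/2$. Hence $\mathbb ER^q\le e^{11/16}<2$.

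It follows that $Y=\max(R,1/R)^{1/(32\delta)}$ satisfies $\mathbb EY^8\le4$. As $32\delta\le1$, we have $|R-1|\le Y^{32\delta}-1\le32\delta Y$ and $1/R\le Y$. Therefore
$$\xi:=\|R-1\|_8\,\|1/R\|_8\le46\delta,\qquad \mathrm{TV}(\rho,\widetilde\rho)\le\tfrac12\|R-1\|_1\le20\delta. \tag{3}$$
Conditional Jensen gives $\|R-r\|_8\le2\|R-1\|_8$ and $\|1/r\|_8\le\|1/R\|_8$. Let $\psi(x)=e^x-1-x$. Then
$$0\le\psi(D)\le e^D+e^{-D}-2=\frac{(R-r)^2}{Rr},$$
so Hölder's inequality yields
$$\|e^D-1\|_4\le2\xi,\qquad \|\psi(D)\|_2\le4\xi^2. \tag{4}$$

**Step 2 (an exact identity).** Integrating by parts within each component gives
$$\mathbb E[\psi(D)Q]=-\mathbb E\big[(e^D-1)\langle a-\nabla u,S\rangle_\Gamma\big].$$
This is justified by (4) and the linear growth of $S_i$, $a_i$ and $\nabla u$. Put $\mathcal I=\mathbb E\|\nabla u\|_\Gamma^2<\infty$. Using (2), we obtain
$$\mathcal I=\mathbb E[\psi(D)Q]+\mathbb E[(e^D-1)\langle a,S\rangle_\Gamma]+\mathbb E[e^D\langle a,\nabla u\rangle_\Gamma].$$
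The last term is at most $\frac12\mathcal I+\frac12\mathbb E[e^{2D}\|a\|_\Gamma^2]$. By Cauchy–Schwarz and (4),
$$\mathcal I\le8\xi^2\|Q\|_2+4\xi\,\|\langle a,S\rangle_\Gamma\|_2+(1+2\xi)^2\,\big\|\|a\|_\Gamma^2\big\|_2. \tag{5}$$
Each remaining norm involves one component at a time.

**Step 3 (Gaussian moments).** Given the index $i$, let $Z_j=(X_j-m_{ij})/\sqrt{\sigma_{ij}}$ and $g_j=\gamma_j/\sigma_{ij}$, and write $|g|^2=\sum_j g_j^2$. Put $\alpha_j'=\alpha_j/(1+\alpha_j)$ and $\zeta_j'=\zeta_j/(1+\alpha_j)$, so that $\sum_j(\alpha_j'^2+\zeta_j'^2)\le4\delta^2$. Then
$$Q=\sum_jg_j(Z_j^2-1),\qquad \langle a,S\rangle_\Gamma=-\sum_jg_jZ_j(\alpha_j'Z_j+\zeta_j'),\qquad \|a\|_\Gamma^2=\sum_jg_j(\alpha_j'Z_j+\zeta_j')^2 .$$
The first has second moment $2|g|^2$. The second has second moment
$$\Big(\sum_j g_j\alpha_j'\Big)^2+\sum_jg_j^2(2\alpha_j'^2+\zeta_j'^2)\le12\delta^2|g|^2.$$
By Minkowski's inequality, the third has $L^2$ norm at most $4\sqrt3\,\delta^2|g|$. The average of $|g|^2$ over $i$ is $\mathcal H_d^2$. Thus (3) and (5) give $\mathcal I\le A_0\delta^2\mathcal H_d$. ∎

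### A.2 Proof of Theorem 3.1(ii)

We first recall a form of the secret-sharing construction of [16].

**Lemma A.1.** *Let $\mathcal A$ be a family of subsets of $\{1,\dots,N\}$ closed under taking supersets. A bit $B$ can be encoded randomly into a public string and shares $Y_k\in\{0,1\}^{2^{k-1}}$ with the following property. The public string and $(Y_k)_{k\in U}$ determine $B$ if $U\in\mathcal A$. Otherwise their joint law does not depend on $B$.*

*Proof.* We use induction on $N$. For $N=0$, publish $B$ exactly when $\emptyset\in\mathcal A$. For $N\ge1$, give party 1 a uniform bit $Y_1$. Among the other parties, share $B$ for the family $\{U:U\in\mathcal A\}$. With fresh randomness, also share $B\oplus Y_1$ for the family $\{U:U\cup\{1\}\in\mathcal A\}$. This doubles their share lengths, and every set in $\mathcal A$ recovers $B$.

A set outside $\mathcal A$ learns nothing from the first scheme. If it contains party 1, it also learns nothing from the second. If it does not, the second scheme encodes a bit independent of $B$. ∎

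**Step 1 (reduction to hiding one bit).** Rescale the coordinates so that $\Sigma^d=I$ and $\Gamma^d=G=\operatorname{Diag}(g_j)$. Then $\mathcal H_d=|g|$. Let $(M,B)\in\mathbb R^d\times\{\pm1\}$ take finitely many values, and let $Z$ be an independent standard Gaussian. Put
$$X^t=M+(I+tG)^{1/2}Z,\qquad f_t(x)=\mathbb E[B\mid X^t=x].$$
We will find a universal $A_*$ and a pair $(M,B)$ such that
$$\mathbb E\|\nabla f_0(X^0)\|_G^2\ge c|g|, \tag{6}$$
either directly or by showing that, with $\varepsilon=A_*/|g|$,
$$\mathbb Ef_0(X^0)^2-\mathbb Ef_\varepsilon(X^\varepsilon)^2\ge\tfrac12. \tag{7}$$

Inequality (6) suffices. Multiply the weight of each mean $m$ by $1+\frac\delta2(\mathbb E[B\mid M=m]-\mathbb EB)$. This is a weight-only $\delta$-perturbation with density ratio $1+\frac\delta2(f_0-\mathbb EB)\le2$. Its score error is at least $\frac{\delta^2}{16}\mathbb E\|\nabla f_0\|_G^2$.

To pass from (7) to (6), let $\nu_t$ be the density of $X^t$. Both $\nu_t$ and $f_t\nu_t$ solve $\partial_tv=\frac12\nabla\cdot(G\nabla v)$, so integration by parts gives
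$$\frac d{dt}\int f_t^2\,\nu_t=-\int\|\nabla f_t\|_G^2\,\nu_t .$$
By (7), this energy is at least $1/(2\varepsilon)$ for some $t\le\varepsilon$. Multiplying $X^t$ by $(I+tG)^{-1/2}$ restores identity covariance and can only increase the energy. This gives (6) for the rescaled means.

**Step 2 (blocks).** We will choose $A_*\ge3$ large, and then an integer $m_0\ge2A_*^2+2$ large. If some $\varepsilon g_j\ge2^{1-m_0}$, take $B$ uniform and $M=Be_j$. Then $f_0(x)=\tanh x_j$ and (6) holds.

Otherwise, divide the coordinates into the classes $\{j:2^{-m}\le\varepsilon g_j<2^{1-m}\}$, $m\ge m_0$. Cut class $m$ into full blocks of size $4^m$ and at most one smaller block. A block of size $n$ receives the weight $\omega=2^{-m}\sqrt n\le1$. The squared weights sum to a number in $[A_*^2/4,A_*^2]$, so there are at most $A_*^2$ full blocks.

Discard the blocks with $\omega<1/m$, which removes at most $1$ from this sum. Then keep either the even or the odd classes, whichever contribute more. Number the remaining blocks $k=1,\dots,N$ by increasing class $m_k$, and call their sizes $n_k$ and their weights $\omega_k$. Since $k\le A_*^2+1+(m_k-m_0)/2\le m_k/2$, we have, for $m_0$ large,
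$$\sum_k\omega_k^2\ge\frac{A_*^2}{16},\qquad \frac1{m_k}\le\omega_k\le1,\qquad r_k:=2^{k-1}\le2^{m_k/2},\qquad \sum_k2^{-m_k}\le0.01. \tag{8}$$

**Step 3 (two observers).** Let the blocks $M_k$ of $M$ be independent and uniform on $\{\pm1\}^{n_k}$, and set the other coordinates to zero. A receiver sees $X^0$. An eavesdropper sees $X^\circ$, in which block $k$ has Gaussian noise of variance $v_k=1+2^{-m_k}$. The observation $X^\varepsilon$ can be simulated from $X^\circ$ by adding independent noise.

Let $\Pi_v(\cdot\mid x)$ be the posterior of a block at noise variance $v$, and put
$$V_k=-\log_2\Pi_1(M_k\mid X_k^0),\qquad V_k^\circ=-\log_2\Pi_{v_k}(M_k\mid X_k^\circ).$$
These are sums of $n_k$ independent copies of $\log_2(1+e^{-2(1+\sqrt vZ_1)/v})$, with $v=1$ and $v=v_k$ respectively. For $v\in[1,2]$, this variable has bounded third moment and variance bounded below. Its mean $h(v)$ is the conditional entropy of a uniform sign. The I-MMSE identity [18] gives
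$$h'(v)=\frac{\operatorname{mmse}(v)}{2v^2\log2}\ge c,$$
where $\operatorname{mmse}(v)$ is the minimum mean-square error for estimating that sign.

Set $\theta_k=\lfloor n_k(h(1)+h(v_k))/2\rfloor$. By (8),
$$n_k\big(h(v_k)-h(1)\big)\ge c\,\omega_k\sqrt{n_k}\ge c\,2^{m_k}/m_k^2 .$$
For $m_0$ large, the last quantity exceeds $4(r_k+2m_k+1)$. Define
$$U=\{k:V_k\le\theta_k-m_k\},\qquad U^\circ=\{k:V_k^\circ<\theta_k+r_k+2m_k\}.$$
The Berry–Esseen error for either sum is at most $A/\sqrt{n_k}\le A\omega_km_k^22^{-m_k}$. Hence, for $m_0$ large and some $c_2>0$ that does not depend on $A_*$,
$$\mathbb P(k\in U)\ge\tfrac12+c_2\omega_k,\qquad \mathbb P(k\in U^\circ)\le\tfrac12-c_2\omega_k .$$
Let $\mathcal A$ consist of the sets whose weight exceeds $\frac12\sum_k\omega_k$. By Chebyshev's inequality,
$$\mathbb P(U\notin\mathcal A),\ \ \mathbb P(U^\circ\in\mathcal A)\ \le\ \frac1{4c_2^2\sum_k\omega_k^2}\le0.01, \tag{9}$$
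where the last inequality fixes $A_*$.

**Step 4 (public data).** Let $B$ be an independent uniform sign, shared according to Lemma A.1. Draw independent uniformly random functions $F_k$ and $\bar F_k$ from $\{\pm1\}^{n_k}$ to $\{0,1\}^{\theta_k}$ and $\{0,1\}^{r_k}$, respectively. Let $\mathcal P$ consist of these functions, the public string, and all the values
$$F_k(M_k),\qquad Y_k\oplus\bar F_k(M_k).$$

*The receiver recovers $B$.* In block $k$, he lists the strings with posterior probability at least $2^{m_k-\theta_k}$. There are at most $2^{\theta_k-m_k}$ of them. The probability that a listed string other than $M_k$ has the published $F_k$-value is thus at most $2^{-m_k}$. Outside these events, he finds a match exactly when $k\in U$, and that match is $M_k$. He then obtains $Y_k$. By (8) and (9), he recovers $B$ with probability at least $0.98$. Consequently
$$\mathbb E\big[\mathbb E[B\mid X^0,\mathcal P]^2\big]\ge0.96^2 .$$

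*The eavesdropper does not.* Fix $X_k^\circ=x$ and write $l=\theta_k+r_k$. Restrict $\Pi_{v_k}(\cdot\mid x)$ to the strings of probability at most $2^{-l-2m_k}$, which is the event $k\notin U^\circ$. The mass that $(F_k,\bar F_k)$ sends to a given $l$-bit string has a mean independent of that string and variance at most $2^{-2l-2m_k}$. Summing standard deviations, the image measure is within expected $L^1$ distance $2^{-m_k}$ of a uniform measure of the same mass.

We may therefore replace $(F_k(M_k),\bar F_k(M_k))$ by a fresh uniform string for every $k\notin U^\circ$. By independence of the blocks, this changes the law of $(B,X^\circ,U^\circ,\mathcal P)$ by at most $0.01$ in total variation. After the replacement, the shares outside $U^\circ$ are perfectly masked. Given any value of $U^\circ$ outside $\mathcal A$, the sign $B$ is then uniform and independent of $(X^\circ,\mathcal P)$. So in the original experiment, every function $\phi$ with $|\phi|\le1$ satisfies $\mathbb E[B\phi(X^\circ,\mathcal P)]\le0.03$. Taking $\phi$ to be the posterior mean gives
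$$\mathbb E\big[\mathbb E[B\mid X^\varepsilon,\mathcal P]^2\big]\le\mathbb E\big[\mathbb E[B\mid X^\circ,\mathcal P]^2\big]\le0.03 .$$

Finally, $(M,B,\mathcal P)$ is independent of the noise. By averaging, the law of $(M,B)$ conditioned on some value of $\mathcal P$ satisfies (7). ∎

## B Proofs of Section 4

### B.1 A Mixture with a Noise-Sensitive Posterior

A *labeled mixture* in dimension $n$ consists of a random mean $M\in\{\pm1\}^n$ and a label $B\in\{\pm1\}$ that is a function of $M$. Fix $s\in(0,1]$. Let $Z,Z'$ be jointly Gaussian standard vectors, independent of $M$, with cross-covariance $e^{-s}I$. Set
$$X=M+Z,\qquad X'=M+Z',\qquad \pi(y\mid x)=\mathbb P(B=y\mid X=x),$$
$$\operatorname{flip}_s=\mathbb P\big(\pi(B\mid X)\ge0.9,\ \pi(B\mid X')\le0.6\big).$$
Also write $h=-\log_2\pi(B\mid X)$ and $h'=-\log_2\pi(B\mid X')$.

**Lemma B.1 (amplification).** *Suppose $\mathbb P(|h-h'|\ge a)\ge\eta$, where $a,\eta\in(0,1]$. For every integer $b\ge2\cdot10^5/(a^2\eta)$, there is a labeled mixture in dimension $bn$ with $\operatorname{flip}_s\ge1/(200\sqrt b)$.*

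*Proof.* Take $b$ independent copies, written $(\mathbf M,\mathbf B,\mathbf X,\mathbf X')$. Let $\Pi(y\mid x)=\prod_k\pi(y_k\mid x_k)$, and put
$$V=-\log_2\Pi(\mathbf B\mid\mathbf X),\qquad V'=-\log_2\Pi(\mathbf B\mid\mathbf X').$$
Call a string $y$ *light* if $\Pi(y\mid\mathbf X')\le2^{-V'}$, and let $q$ be the $\Pi(\cdot\mid\mathbf X')$-mass of the light strings. We claim that the event
$$E=\{|V-\mathbb EV|\le6\sqrt b,\quad q\ge0.1,\quad V'-V\ge25\}$$
has probability at least $0.2$.

- We have $\mathbb Eh^2\le2\max_{0<t\le1}t\log_2^2t<3$. By Chebyshev's inequality, the first condition fails with probability at most $0.1$.
- Given $\mathbf X'$, the string $\mathbf B$ has law $\Pi(\cdot\mid\mathbf X')$. Hence $\mathbb P(q<0.1)\le0.1$.
- The differences $h_k'-h_k$ are independent and symmetric. With probability at least $1-4/(b\eta)\ge0.9$, at least $b\eta/2$ of them have modulus at least $a$. Condition on such moduli. By the Erdős–Littlewood–Offord inequality [19], the randomly signed sum lies in any given half-open interval of length $2a$ with probability at most $(b\eta/2)^{-1/2}$. So $|V'-V|<25$ has conditional probability at most $(26/a)(b\eta/2)^{-1/2}\le0.1$. By symmetry, $\mathbb P(V'-V\ge25)\ge0.4$.

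This proves the claim.

Independently, draw $\theta$ uniformly from the set $\{\lceil t\rceil+10:t\ge0,\ |t-\mathbb EV|\le6\sqrt b\}$, which has at most $14\sqrt b$ elements. Then draw independent uniformly random functions $F:\{\pm1\}^b\to\{0,1\}^\theta$ and $\chi:\{\pm1\}^b\to\{\pm1\}$. The new label is $\chi(\mathbf B)$, and the public data are $\mathcal P=(\theta,F,\chi,F(\mathbf B))$. Given $\mathcal P$, the posterior of $\mathbf B$ at an observation $x$ is $\Pi(\cdot\mid x)$ restricted to the fiber of $F$ through $\mathbf B$ and normalized.

The event $E\cap\{\theta=\lceil V\rceil+10\}$ has probability at least $0.2/(14\sqrt b)$. Fix $(\mathbf B,\mathbf X,\mathbf X',\theta)$ in this event. Each string $y\ne\mathbf B$ belongs to the fiber independently with probability $2^{-\theta}$.

*At $\mathbf X$.* The other strings in the fiber have expected mass at most $2^{-\theta}\le2^{-10}2^{-V}$. By Markov's inequality, their mass is at most $2^{-V}/9$ with probability at least $0.99$. In that case $\mathbf B$, and hence its label, has posterior probability at least $0.9$.

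*At $\mathbf X'$.* Here $2^{-V'}\le2^{-\theta-14}$. The mass of the other light strings in the fiber has mean
$$\mu=(q-2^{-V'})2^{-\theta}\ge2^{10}2^{-V'}$$
and variance at most $2^{-V'}\mu$. It is therefore at least $\mu/2$ with probability at least $0.99$. In that case $\mathbf B$ has posterior probability at most $0.2$. With probability at least $1/2$ over $\chi$, at most half of the remaining posterior mass carries the label $\chi(\mathbf B)$. The true label then has posterior probability at most $0.6$.

The flip probability, averaged over $\mathcal P$, is thus at least
$$\frac{0.2\cdot0.98\cdot0.5}{14\sqrt b}\ge\frac1{200\sqrt b}.$$
Since $(\mathbf M,\mathcal P)$ is independent of the noise, conditioning on a suitable value of $\mathcal P$ gives the required labeled mixture. ∎

**Proposition B.2.** *There are universal constants $\eta_*,p_0>0$ such that, for every $s\in(0,1]$, some labeled mixture has $\operatorname{flip}_s\ge\eta_*$ and dimension*
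$$n(s)\le A\,s^{-2}\log^{p_0}(e/s).$$
*One may take $n(1)=1$.*

*Proof.* Start with $n=1$ and $M=B$ uniform. Then $h=\log_2(1+e^{-2(1+BZ)})$. The Gaussians $Z-Z'$ and $Z+Z'$ are independent. The first has variance in $[s,2s]$ and the second has variance at most $4$. So with probability at least $c$, both $\sqrt s\le|Z-Z'|\le2\sqrt s$ and $|Z+Z'|\le1$ hold. On this event $|h-h'|\ge c\sqrt s$. Lemma B.1 therefore applies with $b_1=\lceil A/s\rceil\ge2$.

A flip implies $h'-h\ge\log_2(3/2)>1/2$. After a step with $b_k$ copies, we can thus apply the lemma again with $a=1/2$ and $\eta=1/(200\sqrt{b_k})$. This uses $b_{k+1}\le A_1\sqrt{b_k}$ copies, for a universal $A_1\ge1$. By induction,
$$b_k\le A_1^2\,b_1^{2^{1-k}}.$$
Stop at $k_*=1+\lceil\log_2\log_2b_1\rceil$. Then $b_{k_*}\le2A_1^2$, so the flip probability is bounded below by a universal constant. The dimension is
$$\prod_{k\le k_*}b_k\le A_1^{2k_*}b_1^2\le A\,s^{-2}\log^{p_0}(e/s).$$
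For $s=1$, the starting mixture already has positive flip probability. We decrease $\eta_*$ to include it. ∎

### B.2 Fast Response to a Weight Error

Take the mixture of Proposition B.2 and let $\nu$ be the law of $X$. Fix $0<\delta\le1/64$, and multiply the weight of each component by $1+\frac\delta2(B-\mathbb EB)$. This gives the weight-only $\delta$-perturbation
$$\widetilde\nu=\big(1+\tfrac\delta2f\big)\nu,\qquad f(x)=\mathbb E[B\mid X=x]-\mathbb EB. \tag{10}$$

**Lemma B.3.** *Let $G$ be diagonal with entries at least $g>0$. Let $P_t$ be the semigroup of the diffusion with drift $G\nabla\log\widetilde\nu$ and noise $\sqrt{2G}\,dW$. Then*
$$\mathrm{TV}(\nu P_t,\nu)\ge\delta\Big(\frac{\eta_*}{32}-\frac14\sqrt{\frac s{gt}}\Big).$$

*Proof.* Let $r=d\nu/d\widetilde\nu$, so that $|r-1|\le2\delta$. On a flip, $|f(X)-f(X')|\ge0.6$, and hence $|r(X)-r(X')|\ge0.3\delta/(1+\delta)^2\ge\delta/4$. Thus
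$$\mathbb E|r(X)-r(X')|\ge\eta_*\delta/4 .$$

By reversibility, $\nu P_t$ has density $r_t=P_tr$ with respect to $\widetilde\nu$. The spectral theorem gives
$$\int\|\nabla r_t\|_G^2\,d\widetilde\nu\le\frac{\|r-1\|_{L^2(\widetilde\nu)}^2}{2et}\le\frac{\delta^2}t .$$
Conditioning on $M$ and expanding in Hermite polynomials shows that $\mathbb E(\phi(X)-\phi(X'))^2\le2s\,\mathbb E|\nabla\phi(X)|^2$ for every $\phi\in H^1(\nu)$. Since $\nu\le2\widetilde\nu$,
$$\mathbb E|r_t(X)-r_t(X')|\le2\delta\sqrt{s/(gt)} .$$
Both $X$ and $X'$ have law $\nu$, so the triangle inequality gives
$$\|r-r_t\|_{L^1(\nu)}\ge\eta_*\delta/8-\delta\sqrt{s/(gt)}.$$
Finally, $\mathrm{TV}(\nu P_t,\nu)=\frac12\|r-r_t\|_{L^1(\widetilde\nu)}\ge\frac14\|r-r_t\|_{L^1(\nu)}$. ∎

### B.3 Selecting Coordinates

Set $p=p_0+2$. For a finite set $\mathcal B$ of coordinates, write $H^2=\sum_{j\in\mathcal B}g_j^2$ and $\Lambda^2=\sum_{j\in\mathcal B}\ell_j^2$.

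**Lemma B.4.** *Assume (1). For every $\epsilon>0$ and every $J$, there are $s\in(0,1]$, $g>0$ and a set $\mathcal B\subset\{j>J\}$ of size $n(s)$ such that $g_j\ge g$ on $\mathcal B$ and $\tau=s/g$ satisfies*
$$\max\{\tau,\ \tau\Lambda,\ \tau^3H\Lambda^2\}\le\epsilon .$$

*Proof.* Recall that $16\mathcal K_\infty=\sum_j(\ell_j/g_j)\log(1+\ell_j)$.

Suppose first that $g_j\to\infty$ along a subsequence. Take $s=1$, $\mathcal B=\{j\}$ and $g=g_j$. The three quantities are $1/g_j$, $\ell_j/g_j$ and $(\ell_j/g_j)^2$. They tend to zero along the subsequence, because
$$\frac{\ell_j}{g_j}\le\frac1{g_j}+\frac{\ell_j\log(1+\ell_j)}{g_j\log2}.$$

Now suppose $\bar g=\sup_jg_j<\infty$. Then $(\ell_j)$ is bounded and $\Theta=\sum_j\ell_j^2/g_j<\infty$. Fix $\tau\le1/\bar g$. For $m\ge1$, put $g^{(m)}=2^{-m}\bar g$ and consider the class $\{j>J:g^{(m)}<g_j\le2g^{(m)}\}$. If this class has fewer than $n(\tau g^{(m)})$ elements, it contributes $O(m^{p_0-p})=O(m^{-2})$ to the series in (1), with a constant depending only on $\tau$ and $\bar g$.

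The series diverges, so some class has at least $n(\tau g^{(m)})$ elements. Choose $\mathcal B$ inside it, with $g=g^{(m)}$ and $s=\tau g$. Then $\Lambda^2\le2g\Theta$ and $H\le2g\sqrt{n(s)}$, so
$$\tau^2\Lambda^2\le2\Theta\tau,\qquad \tau^3H\Lambda^2\le4\Theta\tau s^2\sqrt{n(s)}\le A\Theta\tau .$$
Taking $\tau$ small completes the proof. ∎

### B.4 Proof of Theorem 4.2

It suffices to treat $\delta\le1/64$. We work in the coordinates $x_j/\sqrt{\sigma_j}$. The covariance becomes the identity, the smoothing becomes $L=\operatorname{Diag}(\ell_j)$, and the preconditioner becomes $G=\operatorname{Diag}(g_j)$.

**Step 1 (the target).** Apply Lemma B.4 repeatedly to obtain blocks $\mathcal B_1,\mathcal B_2,\dots$, each to the right of the previous one, with parameters $s_k,\tau_k,H_k,\Lambda_k$. Put $\varkappa_k=k\tau_k$, $\varkappa_0=1$ and $H_0=0$. Taking $\epsilon$ small enough at each stage ensures that
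$$\varkappa_k\le\tfrac12\varkappa_{k-1},\qquad \max\{\varkappa_k\Lambda_k,\ \varkappa_k^3H_k\Lambda_k^2,\ \varkappa_kH_{k-1}\}\le\frac1{32k}. \tag{11}$$
Give the blocks independent laws $\nu_k$, taken from Proposition B.2 with $s=s_k$. Give all other coordinates independent standard Gaussian laws. In the original coordinates, the expected squared norm is at most $2\sum_j\sigma_j$. This defines $\rho_\star^\infty$ on $\ell^2(\mathbb N)$, and $\rho_\star^d$ is a mixture of at most $2^d$ components with the required covariance.

**Step 2 (the model).** For each $k$ with $\mathcal B_k\subset\{1,\dots,d\}$, on the band $(\varkappa_{k+1},\varkappa_k]$ replace the single factor $\nu_k$ by $\widetilde\nu_k$ from (10). Use the exact score at all remaining noise levels. This model is weight-only and $\delta$-accurate, and it does not depend on $T$.

The initial law and all the model densities factor over the blocks. Hence the blocks evolve independently. The final law $\mu_k$ of block $k$ does not depend on $d$ once the block is included. Fix $T>0$. We show that
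$$\liminf_{k\to\infty}\mathrm{TV}(\mu_k,\nu_k)\ge\eta_*\delta/32. \tag{12}$$

**Step 3 (before the perturbation).** Until time $t_k=T(1-\varkappa_k)$, block $k$ follows exact ALD. Let $\mu_k^-$ be its law at that time, and let $\mathcal K^{(k)}$ be its contribution to $\mathcal K_\infty$. The measure $\nu_k*\mathcal N(0,\varkappa_kL)$ is a $\varkappa_k\Lambda_k$-perturbation of $\nu_k$. By (F1), Pinsker's inequality and (3),
$$\mathrm{TV}(\mu_k^-,\nu_k)\le\sqrt{\mathcal K^{(k)}/(2T)}+20\varkappa_k\Lambda_k\longrightarrow0. \tag{13}$$

**Step 4 (the remaining time).** Let $\mathsf Q_k$ be the transition kernel of block $k$ from time $t_k$ to time $T$. Let $\mathsf P_k$ be the kernel of Lemma B.3 for $\widetilde\nu_k$, run for the same duration $T\varkappa_k$.

While $\kappa_t\in(\varkappa_{k+1},\varkappa_k]$, the block uses the score of $\widetilde\nu_k*\mathcal N(0,\kappa_tL)$. This is a $\varkappa_k\Lambda_k$-perturbation of $\widetilde\nu_k$. Afterwards it uses the score of $\nu_k*\mathcal N(0,\kappa_tL)$, which is a $1/32$-perturbation of $\widetilde\nu_k$.

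Start both diffusions from $\widetilde\nu_k$, so that the homogeneous one is stationary. By Girsanov's formula [1, Lemma A.1], the KL divergence of its path law from the other path law is one quarter of the time integral of the squared $G$-weighted score difference under $\widetilde\nu_k$. By Theorem 3.1(i) and (11), this is at most
$$\frac{A_0T}4H_k\big(\varkappa_k^3\Lambda_k^2+\varkappa_{k+1}\big)\longrightarrow0 .$$
Apply Pinsker's inequality to the joint laws of the two endpoints. Since $\nu_k\le2\widetilde\nu_k$,
$$\mathrm{TV}(\nu_k\mathsf P_k,\nu_k\mathsf Q_k)\le2\int\mathrm{TV}\big(\mathsf P_k(x,\cdot),\mathsf Q_k(x,\cdot)\big)\,\widetilde\nu_k(dx)\longrightarrow0. \tag{14}$$
On the other hand, $\tau_k/(T\varkappa_k)=1/(Tk)$, so Lemma B.3 gives
$$\mathrm{TV}(\nu_k\mathsf P_k,\nu_k)\ge\delta\Big(\frac{\eta_*}{32}-\frac1{4\sqrt{Tk}}\Big).$$
As $\mu_k=\mu_k^-\mathsf Q_k$, this bound together with (13) and (14) proves (12).

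**Step 5 (accumulation).** The affinity $\operatorname{Aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ is multiplicative over independent blocks and satisfies $1-\mathrm{TV}\le\operatorname{Aff}\le\sqrt{1-\mathrm{TV}^2}$. By (12),
$$1-\mathrm{TV}\big(\rho_\star^d,\widetilde\rho_T^{\,\mathrm{ALD},d}\big)\le\prod_{k:\ \mathcal B_k\subset\{1,\dots,d\}}\sqrt{1-\mathrm{TV}(\mu_k,\nu_k)^2}\longrightarrow0 .\qquad∎$$

### B.5 Proof of Proposition 4.3

On a band, the dynamics is exact ALD for a $\delta$-perturbation of the target. The bias constant of that perturbation is at most $\frac{1+\delta}{1-\delta}\mathcal K_d\le2\mathcal K_d$. By (3), its annealing path is within $20\delta$ of $\rho_t^d$ in total variation at both ends of the band.

Markov kernels contract total variation. So by (F1) and Pinsker's inequality, $\mathrm{TV}(\operatorname{Law}X_t,\rho_t^d)$ increases by at most $40\delta+\sqrt{\mathcal K_d/T}$ across the band. Summing over the $N$ bands proves the claim. ∎
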